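\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Exact Fully Adaptive Composition\\ for Quantum Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact Gaussian differential privacy (GDP) parameter of quantum Gaussian noise and prove that it composes without loss. A thermal state at inverse temperature $\beta$, displaced by $0$ or $z$ according to the data, is $\mu$-GDP against all measurements if and only if $\mu^2\ge 8|z|^2\sinh^2(\beta/2)/\beta$. For mechanisms that can be simulated from such states, the squared parameters add, even when an analyst with quantum memory chooses the mechanisms, the temperatures and the (classical) budgets as it goes. This contains the classical GDP filter, but cannot be obtained by preparing the states from classical Gaussian samples. The main tool is a sharp inequality of isoperimetric type for thermal states with quantum side information. We also derive a filter for rotated noisy qubits, and an asymptotically optimal filter for small queries to finitely many nondegenerate finite-dimensional models.
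\end{abstract}

Gaussian differential privacy~\cite{DRS} has two equivalent definitions. The first asks for a simulator that turns samples from $\calN(0,1)$ and $\calN(\mu,1)$ into the outputs on neighboring data sets $D_0$ and $D_1$. The second asks that every test, accepting with probability $q$ on $D_0$ and $p$ on $D_1$, obey
\begin{equation}\label{eq:roc}
p\le \Phi\big(\Phi^{-1}(q)+\mu\big),
\end{equation}
where $\Phi$ is the standard normal distribution function. When outputs are quantum states, we say that they are \emph{$\mu$-GDP against all measurements} if \eqref{eq:roc} holds for all neighbors and all two-outcome measurements. As we will see, this no longer provides a simulator of the first kind.

Quantum systems have their own Gaussian noise. A \emph{mode} is a system with orthonormal basis $|0\rangle,|1\rangle,\dots$ and lowering operator $a|k\rangle=\sqrt k\,|k-1\rangle$. Its thermal state at inverse temperature $\beta\in(0,\infty)$, and the displacement of that state by $z\in\mathbb C$, are
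\[
\tau_\beta=(1-e^{-\beta})e^{-\beta a^\dagger a},\qquad
\tau_\beta(z)=W(z)\tau_\beta W(z)^\dagger,\qquad W(z)=e^{za^\dagger-\bar z a}.
\]
A \emph{source} is a pair of states $\Gamma_b=\calN(bm,1)\otimes\bigotimes_j\tau_{\beta_j}(bz_j)$, $b\in\{0,1\}$, of one classical coordinate and finitely many modes. By Williamson's normal form, any two faithful Gaussian states of finitely many modes with the same covariance are unitarily equivalent to a source with $m=0$. We define the \emph{cost} of the source to be
\begin{equation}\label{eq:cost}
m^2+\sum_j\frac{8\sinh^2(\beta_j/2)}{\beta_j}\,|z_j|^2 .
\end{equation}

A mechanism $\calM$ assigns to each data set a channel from a query register to an answer register. Call it \emph{$\mu$-simulable} if for all neighbors $D_0,D_1$ there are a source of cost at most $\mu^2$ and a channel $F$ such that $\calM(D_b)(\xi)=F(\xi\otimes\Gamma_b)$ for every query state $\xi$ and both $b$. Classical $\mu$-GDP mechanisms qualify. So does the release of $\tau_\beta(f(D))$, with $|z|$ the sensitivity of $f$. So does a thermal-loss channel with a data-dependent displacement, where the source is the environment.

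Now let a curator hold the data, and let an analyst have unlimited quantum memory. In round $i$ the analyst acts on its memory, names a budget $\mu_i$ and a $\mu_i$-simulable mechanism $\calM_i$ in a finite classical message, and sends a query register. The curator applies $\calM_i(D)$ to the register and returns the answer. We assume that the interaction ends with probability one. Does the curator need to track anything beyond $\sum_i\mu_i^2$? We show that it does not, and that \eqref{eq:cost} is the exact price of every source.

\begin{thm}\label{thm:main}
(a) Suppose that the curator refuses any query that would make $\sum_i\mu_i^2$ exceed $\mu_0^2$. Then the final state of every analyst is $\mu_0$-GDP against all measurements.

(b) A source of cost $\mu^2$ is not $\mu'$-GDP against all measurements for any $\mu'<\mu$.
\end{thm}

In particular, the bound in (a) is attained by every fixed sequence of sources that uses up the budget. For mechanisms with classical outputs and no query, $\mu$-simulability is the same as $\mu$-GDP. The theorem makes no claim about composing quantum mechanisms that are only known to satisfy \eqref{eq:roc}.

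Differentiating (a) at zero displacement gives a geometric statement. With $\phi=\Phi'$, every operator $0\le\omega\le\bigotimes_j\tau_{\beta_j}$ satisfies
\[
\sum_j 2\beta_j\,|\tr(a_j\omega)|^2\le \phi\big(\Phi^{-1}(\tr\omega)\big)^2 .
\]
Half-spaces give equality in the same bound for the classical Gibbs density proportional to $\exp(-\sum_j\beta_j|\alpha_j|^2)$. The quantum state has larger variances than this density, by an unbounded factor at low temperature, yet no part of it has a larger barycenter than a half-space of the same mass.

The classical case of (a) is due to Smith and Thakurta~\cite{ST} and Koskela et al.~\cite{KTH}. It is a privacy filter in the sense of~\cite{RRUV}, and its analogue for general trade-off curves is false~\cite{Regehr,Tran}. Composition theorems for quantum mechanisms~\cite{HRF,AN,NBHWX} are stated for $(\epsilon,\delta)$ or R\'enyi parameters. The sandwiched R\'enyi divergences of Gaussian states are known~\cite{SLW}, and their growth at large order suggests \eqref{eq:cost}. But R\'enyi bounds do not imply \eqref{eq:roc} with the same $\mu$, even for randomized response. To our knowledge, (a) is new already for a single mode. Our proof adapts the semigroup approach to Gaussian isoperimetry~\cite{BL,Bobkov,BCF}, using the entropy production formula of Carlen and Maas~\cite{CM}.

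\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $Q=a+a^\dagger$ and
\[
U(x)=2\phi\Big(\Phi^{-1}\Big(\frac{1+x}{2}\Big)\Big)\quad(-1<x<1),\qquad c_0=U(0).
\]
Then $U>0$, $U'(0)=0$ and $U''=-1/U$. We first reduce (a) to a differential inequality.

A \emph{query tree} is a finite rooted tree with the following data. Each internal node $u$ has a mode, with parameters $\beta_u$ and $z_u\ge0$ and cost $\mu_u^2$. Each node $w$ has a bounded, positive, invertible operator $N_w$ on the modes of its strict ancestors $u\prec w$, with
\begin{equation}\label{eq:causal}
N_{\rm root}=1,\qquad \sum_{w\text{ child of }u}N_w=N_u\otimes\bbI .
\end{equation}
Each leaf has a number $\chi_w\in(-1,1)$. The \emph{bias} of the tree is
\[
B(\theta)=\sum_{\text{leaves }w}\chi_w\tr\Big[N_w\bigotimes_{u\prec w}\tau_{\beta_u}(\theta z_u)\Big]\in(-1,1).
\]
It is continuously differentiable. Indeed, $a\tau_\beta=e^{-\beta}\tau_\beta a$ is trace class, and for real $z$ we have, in trace norm,
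\begin{equation}\label{eq:score}
\frac{d}{d\theta}\Big|_{\theta=0}\tau_\beta(\theta z)=z[a^\dagger-a,\tau_\beta]=2z\sinh(\beta/2)\,\tau_\beta^{1/2}Q\,\tau_\beta^{1/2}.
\end{equation}

\begin{claim}\label{cl:reduce}
Part (a) follows if, for every $\mu_0$, every query tree whose paths cost at most $\mu_0^2$ satisfies
\begin{equation}\label{eq:goal}
|B'(0)|\le\mu_0\,U(B(0)).
\end{equation}
\end{claim}

\begin{proof}
Conjugating the $N_w$ by displacements gives a query tree with bias $B(\theta+\cdot)$. So \eqref{eq:goal} holds at every $\theta$, which says that $\Phi^{-1}((1+B)/2)$ is $\mu_0$-Lipschitz. It remains to approximate an interaction by a query tree.

Fix $D_0$, $D_1$, an analyst and a final measurement. Whenever a mechanism is allowed, hand the analyst the source and let it run $F$ itself. For real $z$, measuring $Q$ on $\tau_\beta(z)$ gives $\calN(2z,\coth(\beta/2))$. Hence a classical coordinate can be made from a mode that costs $\sinh(\beta)/\beta$ times as much. Since this $\beta$ can be sent to $0$ at the end, we may assume that there are no classical coordinates. Deliver the modes one at a time, and rotate phases so that each $z\ge0$.

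The classical histories, including the final verdict, form a countable tree. Supply a dummy mode with $z=0$ at any branching that has no mode. Keep finitely many leaves that have total probability at least $1-\delta$ on both data sets. At each node above them, merge the discarded children into one rejecting leaf. The probability of reaching $w$ is given by a positive operator $N_w$ on the modes delivered along the way. These operators satisfy \eqref{eq:causal}, because the analyst moves to some child of $u$ whatever it receives there.

Replace $N_w$ by $(1-\delta)N_w+\delta\pi_w\bbI$, where $\pi_w$ is the probability that a uniform random walk down the tree visits $w$. Set $\chi_w=\pm(1-\delta)$ according to the verdict. Then $(1+B(b))/2$ is within $3\delta$ of the acceptance probability on $D_b$. Let $\delta\to0$.
\end{proof}

\paragraph{Warm-up: Classical Noise Without a Simulator.}
One would like to prepare $\tau_\beta(bz)$ from a sample $y\sim\calN(bm,1)$ and invoke~\cite{ST}. An argument in the style of~\cite{Mat} shows that this is too expensive. Suppose that the state prepared from $y$ is $\xi_y$, and let $f(y)=\tr(a\xi_y)$. For $b=0$, $f$ has mean $0$ and second moment at most $\tr(a^\dagger a\,\tau_\beta)=1/(e^\beta-1)$. For $b=1$ it has mean $z$. If the mode costs $\mu^2$, Cauchy--Schwarz gives
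\[
e^{m^2}-1\ge(e^\beta-1)|z|^2\ge\beta\mu^2/2 .
\]
So $m$ is not bounded by any function of $\mu$.

We therefore start from a classical argument that needs no simulator. Let $Z\sim\calN(0,1)$, and let $f_t$ be the Ornstein--Uhlenbeck evolution of a function $f:\mathbb R\to(-1,1)$. Put $\calE_t=\bbE\,U(f_t(Z))$ and $h_t=\bbE\,Zf_t(Z)=\bbE f_t'(Z)=e^{-t}h_0$. Integration by parts and Cauchy--Schwarz give
\begin{equation}\label{eq:classical}
\frac{d\calE_t}{dt}=\bbE\,\frac{f_t'(Z)^2}{U(f_t(Z))}\ge\frac{h_t^2}{\calE_t}.
\end{equation}
Thus $\calE_t^2+h_t^2$ is nondecreasing, and $\calE_0^2+h_0^2\le U(\bbE f(Z))^2$. This is the reverse Bobkov inequality~\cite{BCF}. It can be applied one query at a time, since the term $\calE_0$ is left over to pay for later queries. We need a matrix version of $\calE_t$ for which both steps of \eqref{eq:classical} survive.

\paragraph{A Potential Built from Relative Entropies.}
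The starting point is that $c_0-U$ is a positive mixture of entropy functions. For a measure $\nu$ on $[-1,1]$, let $\tilde\nu$ be the image of $(1-s)\,ds\,d\nu(r)$, $s\in[0,1]$, under $(s,r)\mapsto sr$. For a finite measure $\eta$ on $[-1,1]$, let $K_\eta$ be the self-adjoint operator
\[
K_\eta=\begin{pmatrix}0&v^\dagger\\ v&r\end{pmatrix}\quad\text{on }\mathbb Ce\oplus L^2(\eta).
\]
Here $e$ is a unit vector, $v$ is the constant function $c_0^{-1/2}$, and $r$ is multiplication by the variable.

\begin{claim}\label{cl:scalar}
There is a finite positive measure $\nu$ on $[-1,1]$ such that, with $\eta=\tilde\nu$,
\[
\frac1{U(x)}=\int\frac{d\nu(r)}{1+rx},\qquad U(x)=c_0-\int\frac{x^2\,d\eta(r)}{1+rx}\qquad(|x|<1).
\]
Moreover, $\|K_\eta\|\le1$, and the spectral measure of $K_\eta$ at $e$ is $c_0\nu$.
\end{claim}

\begin{proof}
By Taylor's formula, $U$ is a fixed point of the order-preserving iteration
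\[
U_{k+1}(x)=c_0-x^2\int_0^1\frac{1-s}{U_k(sx)}\,ds .
\]
Start from $U_0=c_0$. Then $U\le U_{k+1}\le U_k$. The limit solves the same differential equation as $U$ with the same initial data, so it is $U$.

Suppose that $1/U_k(x)=\int d\nu_k(r)/(1+rx)$, as holds for $k=0$ with a point mass at $0$. Then $U_{k+1}(x)=c_0-\int x^2\,d\tilde\nu_k(r)/(1+rx)$. Let $K=K_{\tilde\nu_k}$ and $|x|<1$. The lower right block of $1+xK$ is at least $1-|x|$, and its Schur complement is $U_{k+1}(x)/c_0>0$. Hence $1+xK>0$ for all such $x$, so $\|K\|\le1$. Also
\[
\ip{e}{(1+xK)^{-1}e}=c_0/U_{k+1}(x).
\]
So we can take $c_0\nu_{k+1}$ to be the spectral measure of $K$ at $e$.

All the $\nu_k$ have mass $1/c_0$. A weak limit point $\nu$ gives the first formula, and Taylor's formula gives the second. The same Schur complement argument for $K_\eta$ shows that $\|K_\eta\|\le 1$ and $\ip{e}{(1+xK_\eta)^{-1}e}=c_0/U(x)$. Comparing moments identifies the spectral measure.
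\end{proof}

Until the end of Claim~\ref{cl:iso}, all quantum systems are finite-dimensional. Give matrices the inner product $\ip{Y}{Z}=\tr(Y^\dagger Z)$. Let $g(y)=y/\sinh y$, with $g(0)=1$. For a matrix $T>0$ and $\beta\ge0$, define a positive definite operator on matrices by
\[
[T]_\beta Y=g(\beta/2)\int_0^1e^{\beta(1/2-s)}\,T^sYT^{1-s}\,ds .
\]
The normalization makes $[T]_\beta\bbI=T$. In an eigenbasis of $T$, with eigenvalues $t_k$,
\begin{equation}\label{eq:entries}
\big([T]_\beta^{-1}Y\big)_{kl}=\frac{g(y_{kl}+\beta/2)}{g(\beta/2)\sqrt{t_kt_l}}\,Y_{kl},\qquad y_{kl}=\tfrac12\ln(t_l/t_k).
\end{equation}
In particular, $[T]_0^{-1}$ is the derivative of the matrix logarithm at $T$.

Call a pair of Hermitian matrices $(X,S)$ \emph{admissible} if $S\pm X>0$. The matrix $S$ will play the role of the Gaussian density, and $X$ that of $f$ times this density. Our potential is
\begin{equation}\label{eq:E}
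\calE(X,S)=c_0\tr S-\int\ip{X}{[S+rX]_0^{-1}X}\,d\eta(r).
\end{equation}
Let $H(T\|S)=\tr T(\ln T-\ln S)$ be the relative entropy. Taylor's formula gives
\[
H(S+rX\|S)-r\tr X=r^2\int_0^1(1-s)\ip{X}{[S+srX]_0^{-1}X}\,ds .
\]
Since $\eta=\tilde\nu$, we obtain a second expression,
\begin{equation}\label{eq:E2}
\calE(X,S)=c_0\tr S-\int\frac{H(S+rX\|S)-r\tr X}{r^2}\,d\nu(r),
\end{equation}
in which the integrand extends smoothly to $r=0$. Mixtures of this kind are among the quantum $f$-divergences of~\cite{HT}. We need only the following properties.
\begin{enumerate}
\item[(i)] $\calE(xS,S)=U(x)\tr S$ for scalars $|x|<1$.
\item[(ii)] $\calE(X_1+X_2,S_1+S_2)\ge\calE(X_1,S_1)+\calE(X_2,S_2)$.
\item[(iii)] Taking a partial trace of both arguments does not decrease $\calE$.
\item[(iv)] $\calE(X,S)>0$.
\end{enumerate}
Property (i) is Claim~\ref{cl:scalar}. Properties (ii) and (iii) follow from \eqref{eq:E2}, because $H$ is homogeneous, jointly convex, and nonincreasing under partial traces~\cite{Lindblad}. For (iv), choose $x<1$ so close to $1$ that $S_\pm=(S\pm X/x)/2>0$. Then apply (ii) and (i) to the pairs $(\pm xS_\pm,S_\pm)$.

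\paragraph{The Cauchy--Schwarz Step.}
The next claim replaces the inequality in \eqref{eq:classical}. The potential in it does not depend on $\beta$. This is what will let the analyst choose temperatures adaptively.

\begin{claim}\label{cl:cs}
For every admissible $(X,S)$, every matrix $C$ and every $\beta\ge0$,
\[
|\tr C|^2\le\calE(X,S)\int\ip{C}{[S+rX]_\beta^{-1}C}\,d\nu(r).
\]
\end{claim}

\begin{proof}
Let $K=K_\eta$. Work in the tensor product of the space of matrices with $\mathbb Ce\oplus L^2(\eta)$. Writing $L_A$ and $R_A$ for left and right multiplication by $A$, set
\[
\mathbf L=L_S\otimes1+L_X\otimes K,\qquad \mathbf R=R_S\otimes1+R_X\otimes K .
\]
These operators commute. They are positive and invertible because $\|K\|\le1$. Define
\[
\mathbf T=g(\beta/2)\int_0^1e^{\beta(1/2-s)}\,\mathbf L^s\mathbf R^{1-s}\,ds .
\]
At the spectral value $r$ of $K$, the operator $\mathbf T$ acts as $[S+rX]_\beta$. Therefore
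\begin{align}
\ip{C\otimes e}{\mathbf T^{-1}(C\otimes e)}&=c_0\int\ip{C}{[S+rX]_\beta^{-1}C}\,d\nu(r),\label{eq:T1}\\
\mathbf T(\bbI\otimes e)&=S\otimes e+X\otimes Ke=S\otimes e+X\otimes v.\label{eq:T2}
\end{align}

We use the transformer inequality for operator means~\cite{KA}. For positive invertible operators $A,A'$ and $s\in[0,1]$, let $A\#_sA'=A^{1/2}(A^{-1/2}A'A^{-1/2})^sA^{1/2}$. The inequality says that every isometry $V$ satisfies
\[
V^\dagger(A\#_sA')V\le(V^\dagger AV)\#_s(V^\dagger A'V).
\]
Apply it to $\mathbf R\#_s\mathbf L=\mathbf L^s\mathbf R^{1-s}$, with $V$ the inclusion of the matrix-valued functions in $L^2(\eta)$. The compressions of $\mathbf L$ and $\mathbf R$ are left and right multiplication by $S+rX$, and they still commute. So every such function $Z$ satisfies
\[
\ip{Z}{\mathbf TZ}\le\int\ip{Z(r)}{[S+rX]_\beta Z(r)}\,d\eta(r).
\]
Take $Z(r)=-c_0^{-1/2}[S+rX]_\beta^{-1}X$ and $\mathbf Y=\bbI\otimes e+Z$. By \eqref{eq:T2},
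\[
\ip{\mathbf Y}{\mathbf T\mathbf Y}=\tr S+2\re\ip{X\otimes v}{Z}+\ip{Z}{\mathbf TZ}
\le\tr S-\frac1{c_0}\int\ip{X}{[S+rX]_\beta^{-1}X}\,d\eta(r).
\]
On the other hand, $\ip{\mathbf Y}{C\otimes e}=\tr C$. By Cauchy--Schwarz, $|\tr C|^2$ is at most $\ip{\mathbf Y}{\mathbf T\mathbf Y}$ times \eqref{eq:T1}. In view of \eqref{eq:E}, it remains to show that
\[
\ip{X}{[T]_\beta^{-1}X}\ge\ip{X}{[T]_0^{-1}X}\qquad\text{for Hermitian $X$ and $T>0$.}
\]

Since $|X_{kl}|=|X_{lk}|$, we may pair these two entries in \eqref{eq:entries}. It then suffices to prove that
\[
g(y+c)+g(y-c)\ge2g(y)g(c)\qquad(y,c\in\mathbb R).
\]
By symmetry and continuity, assume $y>c>0$. The left side equals
\[
\frac{2(y\sinh y\cosh c-c\sinh c\cosh y)}{\sinh^2y-\sinh^2c}.
\]
After clearing denominators, the inequality becomes $f(c)\ge f(y)$, where
\[
f(y)=\frac{\sinh y\cosh y-y}{y\sinh^2y}
=2\,\frac{\sum_{k\ge1}(2y)^{2k}/(2k+1)!}{\sum_{k\ge1}(2y)^{2k}/(2k)!}.
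\]
The coefficient ratios $1/(2k+1)$ decrease in $k$, so $f$ decreases on $(0,\infty)$.
\end{proof}

\paragraph{One Mode with Side Information.}
Truncate a mode to the levels $0,\dots,n-1$, where $n\ge2$. In the next claim, $a$ and $Q$ are the compressions to these levels, and $\tau$ is the compression of $\tau_\beta$, normalized to have trace one. Let
\[
\gamma=\sinh(\beta/2),\qquad \epsilon_n(\beta)=n^{3/2}e^{-\beta(n-1)}/\gamma .
\]

\begin{claim}\label{cl:iso}
Let $(X,S_0\otimes\tau)$ be admissible, where $S_0$ acts on any finite-dimensional system and $\tr S_0\le1$. Let $\bar X$ be the partial trace of $X$ over the mode. Then
\[
\calE(X,S_0\otimes\tau)^2+\frac\beta2\big(|\tr QX|-\epsilon_n(\beta)\big)_+^2\le\calE(\bar X,S_0)^2 .
\]
\end{claim}

\begin{proof}
Write $S=S_0\otimes\tau$ and $\epsilon=\epsilon_n(\beta)$. We let the mode thermalize under the Lindblad generator
\[
\calL(T)=e^{\beta/2}\big(aTa^\dagger-\tfrac12\{a^\dagger a,T\}\big)+e^{-\beta/2}\big(a^\dagger Ta-\tfrac12\{aa^\dagger,T\}\big).
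\]
Let $C(T)=e^{\beta/2}aT-e^{-\beta/2}Ta$. For Hermitian $T$, the matrix $\calL(T)$ is the Hermitian part of $[C(T),a^\dagger]$. So for Hermitian $G$,
\begin{equation}\label{eq:parts}
\tr G\calL(T)=-\re\ip{[a,G]}{C(T)} .
\end{equation}
We have $C(S)=0$, so the channels $e^{t\calL}$ fix $S$. Put $X_t=e^{t\calL}X$. The pair $(X_t,S)$ stays admissible, and the partial trace of $X_t$ stays equal to $\bar X$. Let $\calE_t=\calE(X_t,S)$ and $h_t=\tr QX_t$. Note that $\re\tr C(X_t)=\gamma h_t$.

First we differentiate $\calE_t$. Let $T=S+rX_t$ and $G=\ln T-\ln S$. Since $[a,\ln S]=-\beta a$, in an eigenbasis of $T$ we have
\[
[a,G]_{kl}=2(y_{kl}+\beta/2)\,a_{kl},\qquad C(T)_{kl}=2\sqrt{t_kt_l}\,\sinh(y_{kl}+\beta/2)\,a_{kl}.
\]
By \eqref{eq:entries}, this means that $[a,G]=g(\beta/2)[T]_\beta^{-1}C(T)$. Also $C(T)=rC(X_t)$. Thus \eqref{eq:parts} gives the formula of~\cite{CM},
\[
\frac d{dt}H(S+rX_t\|S)=-r^2g(\beta/2)\,\ip{C(X_t)}{[S+rX_t]_\beta^{-1}C(X_t)} .
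\]
Insert this in \eqref{eq:E2} and apply Claim~\ref{cl:cs}:
\begin{equation}\label{eq:growth}
\frac d{dt}\calE_t^2\ge2g(\beta/2)\,|\tr C(X_t)|^2\ge\beta\gamma\,h_t^2 .
\end{equation}

Next we differentiate $h_t$. Let $\Pi$ project on the top level. Then $[a,Q]=\bbI-n\Pi$ and $\Pi a=0$, so \eqref{eq:parts} gives
\begin{equation}\label{eq:decay}
\frac{dh_t}{dt}=-\gamma h_t-ne^{-\beta/2}\re\tr(a\Pi X_t).
\end{equation}
Here $a\Pi=\sqrt{n-1}\,|n-2\rangle\langle n-1|$. The marginal of $X_t$ on the mode lies between $-\tau$ and $\tau$, so its $(n-1,n-2)$ entry has modulus at most $e^{-\beta(n-3/2)}$. Hence $|dh_t/dt+\gamma h_t|\le\gamma\epsilon$. It follows that $(|h_t|-\epsilon)_+\to0$ as $t\to\infty$, and that
\[
\frac d{dt}(|h_t|-\epsilon)_+^2\ge-2\gamma(|h_t|-\epsilon)_+(|h_t|+\epsilon)\ge-2\gamma h_t^2 .
\]
Together with \eqref{eq:growth}, this shows that $\calE_t^2+\frac\beta2(|h_t|-\epsilon)_+^2$ is nondecreasing. By (iii) and (iv), $0<\calE_t\le\calE(\bar X,S_0)$. Let $t\to\infty$.
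\end{proof}

\paragraph{The Adaptive Analyst.}
We now prove \eqref{eq:goal}. Truncate every mode of the query tree to $n$ levels and compress the $N_w$, which preserves \eqref{eq:causal}. Let $\tau_u$ be the truncated thermal state at $u$, and put
\[
S_w=\Big(\bigotimes_{u\prec w}\tau_u\Big)^{1/2}N_w\Big(\bigotimes_{u\prec w}\tau_u\Big)^{1/2}.
\]
The $S_w$ of the children of $u$ sum to $S_u\otimes\tau_u$, so every $\tr S_w\le1$. At a leaf let $X_w=\chi_wS_w$. At an internal node $u$, let $X'_u$ be the sum of the $X_w$ of its children, and let $X_u$ be the partial trace of $X'_u$ over the mode at $u$. The pairs $(X_w,S_w)$ and $(X'_u,S_u\otimes\tau_u)$ are admissible.

As $n\to\infty$, the truncated versions of $\tau_\beta$ and $\tau_\beta^{1/2}Q\tau_\beta^{1/2}$ converge in trace norm. Also $2z_u\sinh(\beta_u/2)=\mu_u\sqrt{\beta_u/2}$. So \eqref{eq:score} and the product rule give
\begin{equation}\label{eq:limit}
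X_{\rm root}\to B(0),\qquad \sum_u\mu_u\sqrt{\beta_u/2}\,\tr Q_uX'_u\to B'(0),
\end{equation}
where $Q_u$ acts on the mode at $u$.

Let $d_u=\sqrt{\beta_u/2}\,(|\tr Q_uX'_u|-\epsilon_n(\beta_u))_+$. Let $\Sigma_w$ be the sum of $\mu_ud_u$ over the internal nodes of the subtree rooted at $w$, and let $\ell_w$ be the largest cost of a path from $w$ to a leaf. We show by induction from the leaves that
\[
\Sigma_w\le\sqrt{\ell_w}\;\calE(X_w,S_w).
\]
At a leaf both sides vanish. The children $w$ of an internal node $u$ have $\ell_w\le\ell_u-\mu_u^2$, so
\begin{align*}
\Sigma_u&\le\mu_ud_u+\sqrt{\ell_u-\mu_u^2}\,\sum_w\calE(X_w,S_w)&&\text{by induction and (iv)}\\
&\le\mu_ud_u+\sqrt{\ell_u-\mu_u^2}\;\calE(X'_u,S_u\otimes\tau_u)&&\text{by (ii)}\\
&\le\sqrt{\ell_u}\,\sqrt{d_u^2+\calE(X'_u,S_u\otimes\tau_u)^2}&&\text{by Cauchy--Schwarz}\\
&\le\sqrt{\ell_u}\;\calE(X_u,S_u)&&\text{by Claim~\ref{cl:iso}.}
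\end{align*}
At the root, (i) turns this into $\sum_u\mu_ud_u\le\mu_0U(X_{\rm root})$. The tree is finite and each $\epsilon_n(\beta_u)\to0$. So \eqref{eq:limit} yields \eqref{eq:goal}, and part (a) is proved.

\paragraph{A Matching Test.}
For (b), we test each factor of the source separately and accept if all the tests accept. We ignore factors of cost zero and assume that the displacements are positive. Let $\lambda\to\infty$. For a factor of cost $\mu_j^2$, we give a test whose acceptance probabilities satisfy
\begin{equation}\label{eq:test}
\ln(1/q_j)\le(1+o(1))\lambda^2\mu_j^2/2,\qquad \ln(p_j/q_j)\ge(1-o(1))\lambda\mu_j^2 .
\end{equation}
For the classical coordinate, accept if the sample is at least $\lambda m$.

For a mode, put $\kappa=2z\sinh(\beta/2)$, so that $\mu_j^2=2\kappa^2/\beta$, and let $N=\lceil(\lambda\kappa/\beta)^2\rceil$. Let $\psi$ be the uniform superposition of the levels in $[N-\sqrt N,N]$. Then $\ip{\psi}{Q\psi}=(2-o(1))\sqrt N$. The test projects on the direction of $\tau_\beta^{-1/2}\psi$. Its acceptance probability on $\tau_\beta$ is
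\[
q_j=\|\tau_\beta^{-1/2}\psi\|^{-2}\ge(1-e^{-\beta})e^{-\beta N}.
\]
On finitely supported vectors, the relation $[a,a^\dagger]=1$ gives
\[
\tau_\beta^{1/2}W(-z)\tau_\beta^{-1/2}=e^{z(e^{\beta/2}a-e^{-\beta/2}a^\dagger)}
=e^{-z^2\sinh(\beta)/2}\,W\big({-z\cosh(\beta/2)}\big)\,e^{\kappa Q/2}.
\]
Since $W$ is unitary, $p_j/q_j=e^{-z^2\sinh\beta}\ip{\psi}{e^{\kappa Q}\psi}$. Jensen's inequality now gives \eqref{eq:test}.

For the product test, \eqref{eq:test} holds with $p,q,\mu$ in place of $p_j,q_j,\mu_j$. The function $\ln\Phi$ is concave, and its slope at $\Phi^{-1}(q)$ is at most $1+\sqrt{2\ln(1/q)}$. If \eqref{eq:roc} holds with parameter $\mu'$, then
\[
(1-o(1))\lambda\mu^2\le\ln(p/q)\le\mu'\big(1+(1+o(1))\lambda\mu\big).
\]
Hence $\mu'\ge\mu$, which is part (b).
\end{proof}

\paragraph{Finite-Dimensional Mechanisms.}
We end with two consequences for mechanisms that involve no modes. The first concerns an angle encoded in a depolarized qubit. For $0<R<1$, let $\rho_R(\varphi)$ be the state with Bloch vector $R(\sin\varphi,0,\cos\varphi)$.

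\begin{thm}\label{thm:qubit}
Theorem~\ref{thm:main}(a) remains true if sources may also contain finitely many factors $\rho_R(b\varphi)$, each at cost
\[
\frac{R\,\varphi^2}{(1-R^2)\artanh R}.
\]
\end{thm}

\begin{proof}
This state is $e^{z(a^\dagger-a)}\tau e^{-z(a^\dagger-a)}$ for a mode truncated to two levels, with $R=\tanh(\beta/2)$ and $z=b\varphi/2$. Claim~\ref{cl:reduce} and \eqref{eq:score} apply to such nodes unchanged. For $n=2$ we have $a\Pi=a$, so \eqref{eq:decay} reads $dh_t/dt=-\cosh(\beta/2)h_t$. By \eqref{eq:growth}, Claim~\ref{cl:iso} then holds with no error term and with $R\beta/2$ in place of $\beta/2$. The induction goes through if we divide the cost of the node in \eqref{eq:cost} by $R$. This gives $\varphi^2\sinh(\beta)/\beta$, which is the stated cost.
\end{proof}

The second consequence shows that, for generic models, the cost \eqref{eq:cost} governs the limit of many small queries. Its price $J$ is the quantum Fisher information associated with the sandwiched R\'enyi divergence at infinite order~\cite{TF}.

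\begin{thm}\label{thm:small}
Fix $\mu_0>0$ and finitely many differentiable curves $\rho_i(\theta)$ of finite-dimensional states. Assume that each $\sigma_i=\rho_i(0)$ has distinct positive eigenvalues and that $\Delta_i=\rho_i'(0)\ne0$. On $D_b$, let a query of type $i$ return a fresh copy of $\rho_i(b/\sqrt n)$, and charge it $J_i/n$, where
\[
J_i=\int_0^1\tr\big(\Delta_i\sigma_i^{-s}\Delta_i\sigma_i^{s-1}\big)\,ds .
\]
Suppose that the curator keeps the total charge at most $\mu_0^2$. Then, as $n\to\infty$, \eqref{eq:roc} holds with $\mu=\mu_0$ up to an additive $o(1)$, uniformly over fully adaptive analysts and their measurements. This is false for every $\mu<\mu_0$, even if the analyst is confined to any one type.
\end{thm}

\begin{proof}
We use the local asymptotic normality theorem of Kahn and Gu\c{t}\u{a}~\cite{KG} in the following form. Consider one type, in a basis where $\sigma$ is diagonal with entries $\lambda_1>\lambda_2>\cdots$, and let $n'/n\to t>0$. Let $\Gamma_b$ be the source with $m^2=t\sum_k\Delta_{kk}^2/\lambda_k$ and, for each $k<l$, a mode with
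\[
\beta_{kl}=\ln(\lambda_k/\lambda_l),\qquad |z_{kl}|^2=t\,|\Delta_{kl}|^2/(\lambda_k-\lambda_l).
\]
Then there are channels, independent of $b$, that map $\rho(b/\sqrt n)^{\otimes n'}$ to $\Gamma_b$ and back with trace-norm error tending to zero. Since $4\sinh^2(\beta_{kl}/2)=(\lambda_k-\lambda_l)^2/(\lambda_k\lambda_l)$, this source costs exactly $tJ$.

Fix $\delta>0$ and prepare the copies of each type in blocks of $\lceil\delta n\rceil$. When the analyst first needs a block, generate it from the corresponding source. The number of blocks is bounded independently of $n$, so the total error is $o(1)$. At most one block of each type is left unfinished, so the sources cost at most $\mu_0^2+\delta\sum_iJ_i$. Apply Theorem~\ref{thm:main}(a), and let $n\to\infty$ and then $\delta\to0$. The first assertion follows because the right side of \eqref{eq:roc} is uniformly continuous in $(q,\mu)$ for bounded $\mu$.

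For the second assertion, the analyst requests $\lfloor n\mu_0^2/J_i\rfloor$ copies of type $i$. It maps them approximately to a source of cost $\mu_0^2$ and runs a fixed test supplied by Theorem~\ref{thm:main}(b).
\end{proof}

For the curve $\rho_R$ one finds $J=R^3/((1-R^2)\artanh R)$. So the coefficient of $\varphi^2$ in Theorem~\ref{thm:qubit} is optimal up to a factor $R^2$. By comparison, the pure privacy parameter of a small rotation satisfies $\epsilon^2\sim R^2\varphi^2/(1-R^2)$. Summing the $\epsilon^2$, as advanced composition does, therefore charges $R\artanh R$ times as much as Theorem~\ref{thm:qubit}. This ratio is unbounded as the noise goes to zero.

\end{document}
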